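# The value of structure in derivative-free composite nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many exact function evaluations are needed to find an $\epsilon$-stationary point of $\Phi(x)=f(x)+h(c(x))$, where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^r$ have Lipschitz derivatives and $h$ is an arbitrary convex Lipschitz function. Let $\bar r=\min\{r,n\}$. A randomized trust-region algorithm that sees only values of $\Phi$, and knows neither $h$ nor $r$, needs $\tilde O((n\bar r^{2/3}+\bar r^2)\epsilon^{-2}+n\bar r)$ evaluations. If the values of $f$ and $c$ are also returned, $\tilde O((n+\bar r^2)\epsilon^{-2})$ suffice. Both bounds are optimal among randomized algorithms, up to logarithmic factors, when $\epsilon=O(n^{-2})$ and $n$ is at least a large multiple of $\log^2(1/\epsilon)$. Stationarity is measured on a ball of radius proportional to $\epsilon$. For the weaker unit-ball measure the upper bounds remain valid, and we prove a smaller black-box lower bound, $\tilde\Omega(n\bar r^{1/2}\epsilon^{-2})$.

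**Keywords** Nonsmooth optimization · Derivative-free optimization · Trust-region methods · Worst-case complexity · Lower bounds

**Mathematics Subject Classification** 90C56 · 90C30 · 90C60 · 68Q25

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv f(x)+h(c(x)),\tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^r$, and convex $h$. Minimax problems, data fitting in any norm and exact penalty functions all have this form.

Derivative-free methods for (1) fall into two families. Those in the first know $h$ and observe $f$ and every component of $c$. Grapiglia et al. (2016) proved a bound of order $|\log\epsilon|\epsilon^{-2}$ for such a method. Garmanjani et al. (2016) removed the logarithm, and Davar and Grapiglia (2024) obtained $O(n\epsilon^{-2})$ evaluations for minimax and $L_1$ problems.

Methods in the second family treat $\Phi$ as a black box. The general-purpose smoothing methods of Garmanjani and Vicente (2013) and Nesterov and Spokoiny (2017) have worse dependence on $\epsilon$. Proximal point iterations, combined with the convex methods of Protasov (1996) or Lee et al. (2018), give $\tilde O(n^2\epsilon^{-2})$. The bundle method of Zhang and Sra (2025) needs $O(\epsilon^{-2})$ subgradients, with a factor that grows with the number of smooth pieces. That number can be $2^r$ for $h=\|\cdot\|_1$, and $\|\cdot\|_2$ has no such finite description.

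Grapiglia et al. attributed the good performance of their method to its use of structure. They also cautioned that the bounds for the two families concern different criticality measures. This leaves a basic question: for one class of problems and one measure, how many evaluations does the structure save?

We answer this question for arbitrary convex Lipschitz $h$. Let $\bar r=\min\{r,n\}$ and $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap. Up to logarithmic factors, the optimal numbers of evaluations are as follows.

| Observed values | $h$ | Evaluations |
|---|---|---|
| $f,\ c$ | known | $nT$ |
| $\Phi,\ f,\ c$ | unknown | $(n+\bar r^2)T$ |
| $\Phi$ only | unknown | $(n\bar r^{2/3}+\bar r^2)T+n\bar r$ |

The table refers to exact values, randomized algorithms and the stationarity notion of Definition 1. The lower bounds require $T\ge C$, $n\ge C\log^2(nT)$ and $\epsilon\le G/n^2$, where $C$ is an absolute constant and $G$ bounds the initial gradients.

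The first row is essentially known and serves as the reference. The other rows show that the cost of not observing $c$ and the cost of not knowing $h$ add rather than multiply. The dominant cost changes at $r=n^{3/4}$. For $r\ge n$, the structure saves a factor of $n$ and no power of $\epsilon$. A single algorithm attains the last row for all $r$ and $h$.

Section 2 contains definitions and tools. The algorithm is stated in Sect. 3 and analyzed in Sect. 4. Hard problems are constructed in Sect. 5, and the lower bounds are proved in Sect. 6.

## 2 Preliminaries

Norms are Euclidean unless indicated, and $C$ denotes an absolute constant that may change between occurrences. Let $\Lambda$ be the domain of the conjugate $h^*$, and put $f_\lambda=f+\lambda^Tc$. We make three assumptions.

**A1** The functions $f$ and $c$ are continuously differentiable, and $h$ is convex and globally Lipschitz.

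**A2** For every $\lambda\in\Lambda$, the gradient $\nabla f_\lambda$ is $L$-Lipschitz.

**A3** $\Phi(x_0)-\inf\Phi\le\Delta$, and $\|\nabla f_\lambda(x_0)\|\le G$ for every $\lambda\in\Lambda$.

If $\nabla f$, the Jacobian $J_c$ and $h$ have Lipschitz constants $L_f$, $L_c$ and $L_h$, then A2 holds with $L=L_f+L_hL_c$. Algorithms may use $L,\Delta,G$, and we assume $T\ge1$. Following Yuan (1985), define

$$l(x,s)=f(x)+\nabla f(x)^Ts+h(c(x)+J_c(x)s),\qquad \psi_\delta(x)=l(x,0)-\min_{\|s\|\le\delta}l(x,s).$$

Since $\Phi=\max_{\lambda\in\Lambda}\{f_\lambda-h^*(\lambda)\}$, the function $\Phi+\frac L2\|\cdot\|^2$ is convex, and

$$|\Phi(x+s)-l(x,s)|\le\tfrac L2\|s\|^2,\qquad \partial\Phi(x)=\{\nabla f_\lambda(x):\lambda\in\partial h(c(x))\}.\tag{2}$$

**Definition 1** Let $\delta=\epsilon/L$. A point $x$ is *$\epsilon$-stationary* if $\psi_\delta(x)\le\epsilon\delta$. It is *nearly $\epsilon$-stationary* if it lies within distance $\delta$ of a point at which $\Phi$ has a subgradient of norm at most $2\epsilon$.

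The second notion depends only on $\Phi$. It is the guarantee supplied by the usual Moreau envelope criterion (Davis and Drusvyatskiy 2019). We prove upper bounds for the first notion and lower bounds for the second.

**Lemma 1** *Suppose that A1 and A2 hold. The ratio $\psi_\delta(x)/\delta$ is nonincreasing in $\delta$. An $\epsilon$-stationary point is nearly $\epsilon$-stationary, and satisfies $\psi_1(x)\le\epsilon$ if $\epsilon\le L$.*

*Proof* The first and last claims follow from the convexity of $l(x,\cdot)$. If $x$ is $\epsilon$-stationary, (2) gives $\Phi(x+s)\ge\Phi(x)-\frac32\epsilon\delta$ for $\|s\|\le\delta$. Hence $\Phi(x+s)+2\epsilon\|s\|$ attains its minimum over this ball at an interior point. The optimality condition there gives the required subgradient. □

**Lemma 2**

(a) *A closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$.*

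(b) *For a fixed vector $g$ and independent uniform sign vectors $\xi_1,\dots,\xi_q$, the number $(q^{-1}\sum_i(g^T\xi_i)^2)^{1/2}$ lies in $[\|g\|/2,\,2\|g\|]$ with probability at least $1-2e^{-q/C}$.*

(c) *Let $X_i\in[0,1]$ be adapted random variables with conditional means $\mu_i$. With probability at least $1-2e^{-\kappa}$, all partial sums satisfy $\sum\mu_i\le2\sum X_i+2\kappa$ and $\sum X_i\le2\sum\mu_i+\kappa$.*

(d) *Let $X$ be a standard Gaussian vector conditioned on an event of probability $p>0$. Then $\|\mathbb EX\|^2\le2\log(1/p)$. If the event is a convex set, then $\mathbb P(w^T(X-\mathbb EX)\ge t)\le e^{-t^2/2}$ for unit vectors $w$ and $t\ge0$.*

*Proof* For (a) see Lovász and Vempala (2007), and for (b) see Achlioptas (2003).

For (c), the processes $\exp\sum(\mu_i/2-X_i)$ and $\exp\sum(X_i-2\mu_i)$ are supermartingales, so the maximal inequality applies.

For (d), Jensen's inequality gives $e^{w^T\mathbb EX}\le e^{\|w\|^2/2}/p$, and we take $w=\mathbb EX$. In the convex case, the variance inequality of Brascamp and Lieb (1976) bounds the variance of $w^TX$ by one under every exponential tilt. The tail bound then follows from Chernoff's inequality. □

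## 3 Algorithm

In Sects. 3 and 4 we rescale $x$ and $\Phi$ so that $L=1$ and $\epsilon=10$. This preserves $T$ and $G/\epsilon$, and gives $\Delta=100T$. By Lemma 1, it suffices to find $x$ with $\psi_1(x)\le10$ in these units. Given a failure probability $\alpha\in(0,1)$, put

$$\kappa=\left\lceil C_0\log\big(2nT(1+G/\epsilon)/\alpha\big)\right\rceil,$$

where $C_0$ is a sufficiently large absolute constant.

The algorithm maintains a subspace $V$ and normally computes differences only along $V$. It computes a full gradient with a probability proportional to the squared norm of the part that $V$ misses. The resulting cuts can be wrong, so they penalize points instead of removing them.

**Algorithm 1** (Black-box trust-region algorithm)

**Step 0** Set $x=x_0$, $V=\{0\}$ and $a=0$.

**Step 1** Set $a:=a+1$ and call Algorithm 2, which may enlarge $V$. If it reports failure, stop and return $x$. Otherwise it returns a step $y$; set $x:=x+y$.

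**Step 2** If $\dim V\le(\kappa a)^3$, set $V:=\{0\}$ and $a:=0$. Go to Step 1.

The iterations between consecutive resets of $V$ form a *cycle*. Below, $\gamma$ is the standard Gaussian measure on $\mathbb R^n$ and $\Pi_V$ is the orthogonal projection onto $V$.

**Algorithm 2** (Step computation) For $j=1,2,\dots$, perform the following steps.

**Step 1** Let $y_j$ be the centroid of the measure $w_j\,d\gamma$, where
$$w_j(y)=\exp\Big(-\sum_{i<j}\big(1+\tilde g_i^T(y-y_i)\big)_+\Big).$$
If $\|y_j\|>2$, set $\tilde g_j=3y_j/\|y_j\|$ and go to Step 5.

**Step 2** If $\Phi(x+y_j)\le\Phi(x)-1$, return $y_j$.

**Step 3** Let $d=\dim V$, and choose an orthonormal basis $b_1,\dots,b_n$ whose first $d$ vectors span $V$. Draw $z_j$ uniformly from $x+y_j+[-e^{-\kappa},e^{-\kappa}]^n$. With $t=e^{-2\kappa}$, define
$$D(\xi)=\frac{\Phi(z_j+t\xi)-\Phi(z_j)}t,\qquad g_j=\sum_{i=1}^nD(b_i)b_i,\qquad \rho_j=g_j-\Pi_Vg_j.$$
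Compute only $\Pi_Vg_j$ and
$$\hat\rho_j=1+2\Big(\frac1\kappa\sum_{i=1}^\kappa D(\xi_i)^2\Big)^{1/2},$$
where the $\xi_i$ are independent random signed sums of $b_{d+1},\dots,b_n$.

**Step 4** Let $p_j=\min\{1,\hat\rho_j^2/(d+1)\}$ if $d<n$, and $p_j=0$ otherwise. With probability $p_j$ perform an *expansion*: compute $g_j$, and replace $V$ by a subspace of dimension $d+1$ containing $V$ and $g_j$. In either case, set $\tilde g_j=\Pi_Vg_j$ using the current $V$.

**Step 5** If $j\ge8\kappa(\dim V+1)$, report failure.

**Remark 1** By induction, $w_j(y)$ depends only on $\Pi_Vy$, and hence $y_j\in V$. We count only function evaluations, and assume that centroids are computed exactly.

**Remark 2** Sampling by squared residuals comes from low-rank approximation (Deshpande and Vempala 2006). Log-concave updates that tolerate wrong cuts were used in contextual search by Paes Leme et al. (2022). Differencing at a randomly perturbed point is due to Lee et al. (2018).

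## 4 Worst-case complexity analysis

Throughout this section A1–A3 hold. There are at most $100T+1$ iterations, each with at most $8\kappa(n+1)$ inner steps. All sample points therefore lie within distance $CT$ of $x_0$. It follows that the subgradients at these points, and the vectors $g_j$ and $\tilde g_j$, have norm at most $\bar G=Cn(G+T)$.

For each call of Algorithm 2, let $y^*$ be the least-norm minimizer of $l(x,\cdot)$ on the unit ball. Put $\nu_j=\rho_j/\|\rho_j\|$, with $\nu_j=0$ if $\rho_j=0$ or if Step 3 is skipped.

**Lemma 3** *With probability at least $1-\alpha$, the following hold throughout the run.*

(a) *In Step 3, $\Phi$ is differentiable at $z_j$, $\|g_j-\nabla\Phi(z_j)\|\le1/100$, and $\|\rho_j\|\le\hat\rho_j\le4\|\rho_j\|+2$.*

(b) *In each call of Algorithm 2, $\sum_jp_j(\nu_j^Ty^*)^2\le2+2\kappa$.*

(c) *For every $a$, the first $a$ iterations of a cycle contain at most $C_1a^3\kappa^2$ expansions with $\|\rho_j\|<16a$. Here $C_1$ is an absolute constant independent of $C_0$.*

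*Proof* The function $\Psi=\Phi+\frac12\|\cdot-x\|^2$ is convex. For a fixed $\xi$ with $\|\xi\|\le\sqrt n$, almost surely

$$0\le\frac{\Psi(z_j+t\xi)-\Psi(z_j)}t-\nabla\Psi(z_j)^T\xi\le\big(\nabla\Psi(z_j+t\xi)-\nabla\Psi(z_j)\big)^T\xi .$$

The laws of $z_j$ and $z_j+t\xi$ are at total variation distance at most $ne^{-\kappa}$. Hence

$$\mathbb E|D(\xi)-\nabla\Phi(z_j)^T\xi|\le C\bar Gn^{3/2}e^{-\kappa}.$$

Apply Markov's inequality to the $n+\kappa$ directions of Step 3 with tolerance $1/(100n)$. Apply Lemma 2(b) to the component of $\nabla\Phi(z_j)$ orthogonal to $V$. For large $C_0$, a union bound over all steps gives (a) with probability at least $1-\alpha/2$.

The nonzero $\nu_j$ at expansions are orthonormal. The sum of $(\nu_j^Ty^*)^2$ over expansions is therefore at most one, and Lemma 2(c) gives (b).

Step $j$ is executed only if $j\le8\kappa(d+1)$. If (a) holds and $\|\rho_j\|<16a$, then $p_j\le8\kappa(66a)^2/j$. These probabilities sum to at most $Ca^2\kappa^2$ in each iteration, and Lemma 2(c) gives (c).

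We have used Lemma 2(c) at most $CT^2$ times, which costs at most $\alpha/2$ in probability. □

From now on we work on the event of Lemma 3.

**Lemma 4** *If Algorithm 2 reports failure, then $\psi_1(x)\le10$.*

*Proof* Suppose that $\psi_1(x)>10$. By (2), $\Phi(x+y^*)\le\Phi(x)-9$. Let $N$ be the number of cuts and $d$ the final dimension of $V$.

If Step 3 is executed, then $\|y^*-y_j\|\le3$. Convexity of $\Phi+\frac12\|\cdot\|^2$ and Lemma 3(a) give

$$\Phi(x+y^*)\ge\Phi(x+y_j)+g_j^T(y^*-y_j)-5.$$

The test in Step 2 failed, so $g_j^T(y^*-y_j)\le-3$. Put $e_j=(g_j-\tilde g_j)^Ty^*$. Since $y_j\in V$,

$$\tilde g_j^T(y^*-y_j)\le-3+|e_j|.\tag{3}$$

For cuts made in Step 1, inequality (3) holds with $e_j=0$. We also have $e_j=0$ after an expansion, and when $V=\mathbb R^n$. In every other case $p_j<1$, so

$$e_j^2\le\hat\rho_j^2(\nu_j^Ty^*)^2\le(d+1)p_j(\nu_j^Ty^*)^2.$$

Lemma 3(b) now gives

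$$\sum_je_j^2\le(d+1)(2+2\kappa).\tag{4}$$

Let $Z_j=\int w_j\,d\gamma$. By Lemma 2(a), the $j$-th cut multiplies at least a fraction $1/e$ of the mass by at most $1/e$. Thus

$$Z_{j+1}\le(1-e^{-1}+e^{-2})Z_j\le e^{-1/4}Z_j.$$

On the other hand, if $\|\Pi_V(y-y^*)\|\le1/\bar G$, then (3) gives

$$\big(1+\tilde g_j^T(y-y_j)\big)_+\le(|e_j|-1)_+\le e_j^2/4.$$

The set of such $y$ has Gaussian measure at least $e^{-2}(2\bar G\sqrt n)^{-d}\ge e^{-2-\kappa d}$. Comparing the two estimates of $Z_{N+1}$ and using (4), we find

$$N\le8+4\kappa d+(d+1)(2+2\kappa)<8\kappa(d+1).$$

This contradicts the test in Step 5. □

The next proof uses a determinant argument familiar from greedy reduced basis methods (DeVore et al. 2013).

**Lemma 5** *At all times, $\dim V\le\bar d\equiv\min\{n,Cr\kappa^2\}$.*

*Proof* Consider the first $a$ iterations of a cycle that starts at $\bar x$. Let $U$ be the span of $\nabla f(\bar x),\nabla c_1(\bar x),\dots,\nabla c_r(\bar x)$. The points $z_j$ lie within distance $2a+1$ of $\bar x$. By A2, (2) and Lemma 3(a), each $g_j$ lies within distance $m=4a$ of $U$.

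Let the matrix $B$ have as columns the $M\le n$ vectors $g_j$ from expansions with $\|\rho_j\|\ge4m$. Each column is at distance at least $4m$ from the span of its predecessors. Hence $\det B^TB\ge(4m)^{2M}$.

The largest $r+1$ squared singular values of $B$ are each at most $n\bar G^2$. The others sum to at most $Mm^2$, since $\dim U\le r+1$. If $M\ge2(r+1)$, the arithmetic–geometric mean inequality gives

$$(4m)^{2M}\le(n\bar G^2)^{r+1}(2m^2)^M.$$

In all cases, therefore, $M\le2r\kappa$. Together with Lemma 3(c), this shows that after $a$ iterations

$$\dim V\le2r\kappa+C_1a^3\kappa^2.\tag{5}$$

If the cycle reaches iteration $a\ge2$, there was no reset after iteration $a-1$. By (5),

$$\kappa^3(a-1)^3<2r\kappa+C_1(a-1)^3\kappa^2.$$

For $\kappa\ge2C_1$ this implies $a^3\kappa^2\le32r$. Substituting in (5) proves the claim for $a\ge2$. For $a=1$ it follows directly from (5). □

**Theorem 1** *Suppose that A1–A3 hold. With probability at least $1-\alpha$, Algorithm 1 returns an $\epsilon$-stationary point after at most*

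$$C\kappa^5\big[(n\bar r^{2/3}+\bar r^2)T+n\bar r\big]\tag{6}$$

*evaluations of $\Phi$.*

*Proof* Lemmas 1 and 4 show that the output is $\epsilon$-stationary. Apart from expansions, an iteration has at most $8\kappa(\bar d+1)$ steps, each using at most $\bar d+\kappa+2$ evaluations.

A completed cycle of $a$ iterations contains at most $\min\{(\kappa a)^3,\bar d\}\le\kappa a\bar d^{2/3}$ expansions. The last cycle contains at most $\bar d$. Each expansion costs at most $n$ evaluations, and there are at most $100T+1$ iterations. Lemma 5 now gives (6). □

**Corollary 1** *Suppose that A1–A3 hold and that each evaluation also returns $f$ and $c$. With probability at least $1-\alpha$, an $\epsilon$-stationary point can be found with $C(n+\kappa^2\bar r^2)T$ evaluations. If $h$ is known, $CnT$ evaluations suffice.*

*Proof* At each iterate, compute forward-difference gradients of $f,c_1,\dots,c_r$ with step $1/(5\sqrt n)$, and let $V$ be their span. By A2, the corresponding approximation of each $\nabla f_\lambda(x)$ has error at most $1/10$. Hence

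$$l(x,\Pi_Vy^*)\le l(x,y^*)+1/10.$$

Run Algorithm 2 without expansions. The proof of Lemma 4 applies with $\Pi_Vy^*$ in place of $y^*$ and with all $e_j=0$. Since $\dim V\le\bar r+1$, the first bound follows.

If $h$ is known, minimize the finite-difference model on the unit ball instead. When $\psi_1(x)>10$, this decreases $\Phi$ by more than one. □

## 5 A family of hard problems

The notation of Sects. 5 and 6 is independent of that used for the algorithm.

The main variables are a scalar clock $\tau$, a vector $y\in\mathbb R^d$ and a vector $z$. The objective increases with $\tau$ except inside a sequence of hidden wells in the $z$-space. A weak term points from each well to the next. At certain stages, called gates, this term is active only when $y$ nearly solves a random nonsmooth convex problem. Small wells pass their depth on to larger wells, which allows coordinates to be reused.

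Hidden chains for smooth problems are due to Carmon et al. (2020), and multiscale versions appear in Ou et al. (2026). Xia and Yuan (2026) also make each stage depend on estimating a vector in a separate block of variables.

Let $\sigma(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then

$$0\le\sigma'\le3/2,\qquad\min\{\sigma,1-\sigma\}\le(\sigma')^2.\tag{7}$$

Fix an integer $J\ge1$, and put $\eta=10^{-3}$ and $\epsilon_0=\eta/(200\sqrt J)$.

**Stages.** Define sequences $W_0=(0)$ and $W_j=(j,W_{j-1},j,W_{j-1},j)$. Write $W_J=(j_1,\dots,j_S)$. We call $j_t$ the *level* of stage $t$ and $s_t=2^{j_t}$ its *scale*. Consecutive levels differ by exactly one. There are $2^J$ stages of level zero, and $S\le2^{J+2}$. By induction, the scales in a copy of $W_j$ sum to $(3j+1)2^j$.

Divide the $\tau$-axis into consecutive closed intervals

$$P_0=(-\infty,0],\ Q_1,\ P_1,\ \dots,\ Q_S,\ P_S,\ Q_{S+1},\ P_{S+1}=[\bar\tau,\infty).$$

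Here $|Q_t|=|P_t|=s_t$ for $1\le t\le S$, and $|Q_{S+1}|=s_S$. Let $w_t$ be the continuous function that equals one on $P_t$, is affine on the adjacent intervals, and vanishes elsewhere. For $1\le t\le S$, put

$$\sigma_t(\tau)=\sigma\big((\tau-\min P_t)/s_t\big),\qquad \beta_t(\tau)=\sigma\big(1-2\operatorname{dist}(\tau,Q_t)/s_t\big).$$

The support of $\beta_t$ lies in $P_{t-1}\cup Q_t\cup P_t$.

**Depths.** For $1\le t<S$, let $t^+$ be the first later stage of level at least $j_t$. For $1\le t\le S$, define

$$I_t=2\int_{\mathbb R}w_t\le5s_t,\qquad E_t=I_t+\sum_{i^+=t}E_i,$$

$$D_t(\tau)=2\int_{-\infty}^\tau w_t+(E_t-I_t)\sigma_t(\tau)-E_t\sigma_{t^+}(\tau),$$

omitting the last term for $t=S$. Put $D_0(\tau)=2\int_0^\tau w_0$.

All stages that contribute to $E_t$ lie in one copy of $W_{j_t}$. Therefore, for $t\ge1$,

$$0\le D_t\le E_t\le5(3j_t+1)s_t,\qquad D_t\ge s_t\ \text{ on }P_t.\tag{8}$$

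The transfer terms cancel in the sum, so

$$\sum_{t=0}^SD_t(\tau)=2\int_0^\tau(1-w_{S+1}).\tag{9}$$

**Wells.** The vector $z$ consists of two blocks of dimension $d_0$ for each level. The stages of a given level use its two blocks alternately, and $z_{[t]}$ denotes the block of stage $t$. Given unit vectors $u_t\in\mathbb R^{d_0}$, put

$$\varrho_t=\|z_{[t]}/s_t-u_t\|,\qquad\phi_t=\sigma(1-2\varrho_t),\qquad\mu_t=\sigma(1-\varrho_t/4),$$

with $\phi_0=1$ and $\mu_0=0$.

Let $\Gamma$ be a set of level-zero stages, the *gates*. Given vectors $v_t\in\mathbb R^d$, put $\theta_t=\sigma(1-2\|y-v_t\|)$ for $t\in\Gamma$, and $\theta_t=1$ otherwise. Finally, define

$$F=80\Big(\tau-\sum_{t=0}^SD_t\phi_t\Big)-\eta\sum_{t=1}^Ss_t\beta_t\big(\theta_t\phi_{t-1}\mu_t+\phi_t\mu_{t-1}\big)+\frac12\sum_b\big(\|z_b\|-2^{j(b)}\big)_+^2,\tag{10}$$

where $b$ runs over the blocks and $j(b)$ is the level of block $b$.

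**Lemma 6**

(a) *The gradient of $F$ is $C$-Lipschitz. Moreover, $\|\nabla F(0)\|\le C$, $\|\nabla_yF\|\le3\eta$, $F(0)\le0$ and $\inf F\ge-CJ2^J$.*

(b) *Suppose that at some point $|\partial_\tau F|\le20$ and $\|\nabla_zF\|\le\epsilon_0$, and that $\theta_t\ge1/2$ if $\tau\in Q_t$ with $t\le S$. Then $\varrho_S\le3/8$.*

*Proof* Terms involving $\varrho_t$ are present only for $\tau$ between the beginning of $P_{t-1}$ and the end of $P_{t^+}$. If stages $i<t$ share a block, another stage of their level lies between them, so $i^+\le t-2$. Thus, at any $\tau$, each block is used by at most one stage.

(a) By (8), the Hessian of $D_t\phi_t$ has norm at most $C(j_t+1)2^{-j_t}$ almost everywhere, for $t\ge1$. This bound is summable over the levels. The second sum in (10) has at most two nonzero terms at any $\tau$, each with bounded Hessian. The remaining terms clearly have Lipschitz gradients. At most one gate has $\beta_t\ne0$, which gives the bound on $\nabla_yF$.

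By (8) and (9), $\tau-\sum D_t\phi_t\ge-\bar\tau\ge-9J2^J$. The second term of (10) is at least $-4\eta2^J$. The estimates at the origin are immediate.

(b) Suppose that $\tau\in Q_t\cup P_t\cup Q_{t+1}$ and $\varrho_t>0$. Move $z_{[t]}$ at unit speed directly away from $s_tu_t$, and call the resulting derivative of $F$ the *radial slope*. Every term of (10) contributes nonnegatively to it. If $\varrho_t\ge3$, then $\|z_{[t]}\|\ge2s_t$, and the last sum contributes at least $1/3$. By hypothesis, every radial slope is at most $\epsilon_0$.

Put $A=1-\sum_tD_t'\phi_t$. The $\tau$-derivative of the second term of (10) is at most $12\eta$ in absolute value, so $|A|\le1/2$. This excludes $P_0$, where $A=-1$, and $P_{S+1}$, where $A=1$.

Suppose that $\tau\in P_t$ with $1\le t\le S$. By (8), the radial slope is at least $160\,\sigma'(1-2\varrho_t)$. Hence (7) gives $\min\{\phi_t,1-\phi_t\}\le\epsilon_0^2$, which also holds if $\varrho_t=0$. On this interval

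$$A=1-2\phi_t-\sigma_t'\sum_{i^+=t}E_i(\phi_t-\phi_i),\qquad0\le\sigma_t'\sum_{i^+=t}E_i\le30J.$$

If $\phi_t\le\epsilon_0^2$, then $A\ge1-32J\epsilon_0^2$. If $\phi_t\ge1-\epsilon_0^2$, then $A\le-1+32J\epsilon_0^2$. Both contradict $|A|\le1/2$.

Suppose that $\tau\in Q_t$ with $t\le S$. Then $A=1-2(w_{t-1}\phi_{t-1}+w_t\phi_t)$, so a convex combination of $\phi_{t-1}$ and $\phi_t$ lies in $[1/4,3/4]$. The two indices can therefore be named $i,i'$ so that $\phi_i\le3/4$ and $\phi_{i'}\ge1/4$. In particular, $i\ge1$ and $\varrho_i\ge1/8$.

If $\varrho_i\le3$, then $\sigma'(1-\varrho_i/4)\ge1/6$. The $t$-th term of the second sum in (10) then contributes at least $\eta/192>\epsilon_0$ to the radial slope of stage $i$. If $\varrho_i>3$, that slope is at least $1/3$. Both cases are impossible.

Consequently $\tau\in Q_{S+1}$, where $A=1-2w_S\phi_S$. This gives $\phi_S\ge1/4$, and hence $\varrho_S\le3/8$. □

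We now add the nonsmooth part. Let $m\ge1$ be an integer, $k=m^2$ and $\kappa_0=\log(nT)$. For a large absolute constant $C_2$, assume that

$$d\ge C_2k\kappa_0,\qquad d_0=\lceil C_2\kappa_0\rceil,\qquad S\le T,\qquad k\le n.\tag{11}$$

Draw the $u_t$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. For $t\in\Gamma$ and $i\le k$, draw $a_{t,i}\sim N(0,\frac kdI_d)$. All draws are independent. Set $v_t=\frac1k\sum_ia_{t,i}$.

Let $\mathcal G$ be the event that, for all $s,t\in\Gamma$ and all $i$,

$$\|a_{t,i}\|\le2m,\qquad|a_{s,i}^Tv_t-\mathbf 1_{s=t}|\le\eta.\tag{12}$$

The variable $\|a_{s,i}\|^2/k$ has the law of $\chi_d^2/d$. Given $a_{s,i}$, the variable $a_{s,i}^Tv_t-\mathbf 1_{s=t}\|a_{s,i}\|^2/k$ is centered Gaussian, with variance at most $\|a_{s,i}\|^2/d$. A union bound and (11) give $\mathbb P(\mathcal G)\ge0.9$. On $\mathcal G$ we also have $|\|v_t\|^2-1|\le\eta$.

The hard problems have the form

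$$\Phi=f+\max_jp_j,\qquad f=F+\tfrac12\|y\|^2,\qquad x_0=0.\tag{13}$$

Number the level-zero stages consecutively, and group them into *classes* according to their numbers modulo $m$. For such stages, put

$$\chi_t(\tau)=\sigma\big(1-\operatorname{dist}(\tau,Q_t)/m\big).$$

The intervals $Q_t$ of consecutive level-zero stages are at least five units apart. Hence the $\chi_t$ of one class have disjoint supports.

Let $\pi(y)=y\,\sigma(2-\|y\|/(10m))$. This map is the identity for $\|y\|\le10m$ and satisfies $\|\pi(y)\|\le\min\{\|y\|,20m\}$. Its Jacobian has norm at most $4$ and is $(C/m)$-Lipschitz.

**Family I** (random $c$). Every level-zero stage is a gate. For each nonempty class $K$ and each $i\le k$, let

$$p_{K,i}=\sum_{t\in K}\big(\beta_t(\tau)-\chi_t(\tau)\,a_{t,i}^T\pi(y)\big).\tag{14}$$

These $k\min\{m,2^J\}$ functions are the components of $c$, and $h=\max$.

**Family II** (random $h$). Every level-zero stage is a gate. Fix unit vectors $e_t\in\mathbb R^d$ with $|e_s^Te_t|\le\eta$ for $s\ne t$. They exist by (11), as a random choice shows. Let

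$$c=\Big(\sum_{s\in\Gamma}\beta_s(\tau)e_s,\ y\Big)\in\mathbb R^{2d},\qquad h(c',c'')=\max_{t,i}\big(e_t^Tc'-a_{t,i}^Tc''\big).$$

The pieces $p_{t,i}$ are the terms of this maximum, evaluated at $c$.

**Family III.** The gates form a largest class $K$, so $|\Gamma|\ge2^J/m$. Introduce further variables $\xi\in\mathbb R^k$, with mean $\bar\xi$. The components of $c$ are the $k$ functions $p_{K,i}+150k(\xi_i-\bar\xi)$, and $h=\max$.

**Lemma 7** *On $\mathcal G$, all three families satisfy A1–A3 with $L=C$, $\Delta=CJ2^J$ and $G=Ck$. Moreover:*

(a) *in Families I and II, a point with a subgradient of norm at most $\epsilon_0$ satisfies $\varrho_S\le3/8$;*

(b) *in Family III, a point with $\psi_\delta\le\epsilon_0\delta/2$ for some $\delta>0$ satisfies $\varrho_S\le3/8$.*

*Proof* In (14), the factors $1/m$ from the derivatives of $\chi_t$ and of the Jacobian of $\pi$ compensate for $\|a_{t,i}\|\le2m$ and $\|\pi\|\le20m$. Thus all pieces have $C$-Lipschitz gradients. This gives A2, since each $f_\lambda$ is a convex combination of the functions $f+p_j$.

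In Families I and II the pieces are affine in $y$ for $\|y\|\le10m$. They satisfy

$$\|\nabla_yp_j\|\le8m,\quad|\partial_\tau p_j|\le3+3\|y\|,\quad\max_jp_j(\tau,0)\le1,\quad\max_jp_j\ge-1-2\|y\|.\tag{15}$$

For $t\in\Gamma$, $\tau\in Q_t$ and $\|y\|\le10m$, they also satisfy

$$\max_jp_j(\tau,y)\ge1-v_t^Ty,\qquad\max_jp_j(\tau,v_t)\le2\eta.\tag{16}$$

The lower estimates in (15) and (16) follow by averaging over $i$. The last estimate in (16) follows from (12).

In Family III, the average $\bar p$ of the pieces is independent of $\xi$. It satisfies (15) and (16) as a single piece. Assumption A3 now follows in all cases from Lemma 6(a).

(a) For the given $\tau$, let $H(y)=\frac12\|y\|^2+\max_jp_j(\tau,y)$. Since $\|\nabla_yF\|\le3\eta$, the function $H$ has a subgradient of norm at most $4\eta$ at $y$. By (15), $\|y\|<10m$. On this ball $H$ is $1$-strongly convex, so $H(y)\le H(y')+8\eta^2$ for every $y'$ in the ball.

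Taking $y'=0$ gives $\|y\|\le5$. Hence $|\partial_\tau F|\le18+\epsilon_0\le20$ by (15). If $\tau\in Q_t$ for a gate $t$, take $y'=v_t$ and use (16) to obtain

$$\tfrac12\|y-v_t\|^2\le\|v_t\|^2-1+2\eta+8\eta^2\le4\eta.$$

Thus $\theta_t\ge1/2$. The pieces do not depend on $z$, so Lemma 6(b) applies.

(b) Suppose that $\varrho_S>3/8$. The argument for (a), applied to $f+\bar p$, gives a unit vector $s$ in the variables $(\tau,y,z)$ with $\nabla(f+\bar p)^Ts<-\epsilon_0$. Extend it by the $\xi$-components

$$s_i'=-\frac{\nabla(p_{K,i}-\bar p)^Ts}{150k}.$$

These sum to zero, and $\|s'\|\le1$ because $\|\nabla p_{K,i}\|\le71m$. Along $(s,s')$, the sum of $f$ and any component of $c$ has derivative $\nabla(f+\bar p)^Ts$. Therefore $\psi_\delta>\epsilon_0\delta/\sqrt2$ for every $\delta>0$. □

## 6 Lower complexity bounds

We first isolate the cost of one gate. Let $a_1,\dots,a_k$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $v=(kd)^{-1/2}\sum_ia_i$.

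A *max-query* consists of $w\in\mathbb R^d$ and numbers $b_0,\dots,b_k$, where $b_0=-\infty$ is allowed. Its answer is

$$\max\{b_0,\ b_1+a_1^Tw,\ \dots,\ b_k+a_k^Tw\},$$

together with the least index attaining the maximum. The query is *charged* if this index is not zero.

The next lemma adapts the posterior mean energy method of Zhang et al. (2026). We need a form in which the cost is counted in charged queries, so that the costs of different gates can be added.

**Lemma 8** *Suppose that a deterministic strategy makes at most $N$ adaptive max-queries, at most $q$ of them charged, and then lists at most $N$ unit vectors. The probability that some listed vector $e$ satisfies $v^Te\ge1/2$ is at most*

$$\frac{100\,q\log(Nk+1)}{kd}+Ne^{-d/32}.$$

*Proof* Pad the strategy with uncharged queries so that it makes exactly $N$. Write $A=(a_1,\dots,a_k)$, and let $M=(M_1,\dots,M_k)$ be its conditional mean given all the answers.

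There are at most $(Nk+1)^q$ sequences $\omega\in\{0,\dots,k\}^N$ with at most $q$ nonzero entries. Fix one. Run the strategy while answering its $l$-th query with the index $\omega_l$ and the value of that term, whether or not it is the maximum.

This run makes at most $q$ adaptive linear measurements, each of a single $a_i$. Orthogonalize them successively. Given the measurements, the $a_i$ are independent standard Gaussians on affine subspaces. The conditional mean $A_\omega$ has squared norm equal to a sum of at most $q$ squares of successive independent standard normals. Hence

$$\mathbb E\exp(\|A_\omega\|^2/4)\le2^{q/2}.$$

Let $\mathcal E_\omega$ be the event that the true index sequence is $\omega$. It occurs exactly when all the answers in this run are correct. Given the measurements, it is defined by linear inequalities, each involving a single $a_i$. Let $p_\omega$ be its conditional probability.

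On $\mathcal E_\omega$, the true posterior is the preceding Gaussian law conditioned on these inequalities. In particular, the $a_i$ remain independent under the posterior. The shift $M-A_\omega$ is orthogonal to $A_\omega$, so Lemma 2(d) gives

$$\|M\|^2\le\|A_\omega\|^2+2\log(1/p_\omega).$$

Consequently,

$$\mathbb Ee^{\|M\|^2/4}\le\sum_\omega\mathbb E\big[p_\omega^{1/2}e^{\|A_\omega\|^2/4}\big]\le(Nk+1)^q2^{q/2}.$$

By Jensen's inequality, $\mathbb E\|M\|^2\le6q\log(Nk+1)$.

Posterior independence gives $\mathbb E[M_i^TM_j]=\mathbb E[a_i^Ta_j]=0$ for $i\ne j$. The posterior mean $\bar v$ of $v$ therefore satisfies $\mathbb E\|\bar v\|^2=\mathbb E\|M\|^2/(kd)$. Markov's inequality bounds the probability that $\|\bar v\|\ge1/4$ by the first term in the statement.

Given the answers, the listed vectors are fixed. By Lemma 2(d), each has $(v-\bar v)^Te\ge1/4$ with probability at most $e^{-d/32}$. A union bound completes the proof. □

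**Lemma 9** *Assume (11), and consider one of Families I–III. Let each evaluation return $f$ and $h(c)$ separately. Suppose that a randomized algorithm makes at most $N\le n^2T+1$ queries. Suppose also that, on every instance in $\mathcal G$, it queries a point with $\varrho_S<1/2$ with probability at least $2/3$. Then*

$$N\ge\frac{|\Gamma|\,kd}{C\kappa_0}.\tag{17}$$

*Proof* Let $\mathcal S$ be the event that $\mathcal G$ holds and some query has $\varrho_S<1/2$. By averaging, we can fix the algorithm's random seed so that $\mathbb P(\mathcal S)\ge0.6$.

Charge a query to gate $t$ if the pieces belonging to $t$ strictly exceed all other pieces there. In Family II these are the $p_{t,i}$. In Families I and III they are the pieces of the class of $t$, provided that $\chi_t(\tau)>0$. A query is charged to at most one gate. Thus the numbers $X_t$ of queries charged to the gates satisfy $\sum_tX_t\le N$.

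Fix $t\in\Gamma$. Let $F^{(t)}$ be obtained from (10) by setting $\phi_i=\mu_i=0$ for all $i\ge t$. It depends neither on $v_t$ nor on $u_t,\dots,u_S$. It agrees with $F$ wherever $\theta_t=0$ and $\phi_t=\dots=\phi_S=0$.

Consider an auxiliary run of the algorithm with $F^{(t)}$ in place of $F$. Its queries are independent of $u_t,\dots,u_S$. The inequality $\varrho_i<1/2$ requires $z_{[i]}\neq0$ and $u_i^Tz_{[i]}\ge\frac{\sqrt3}2\|z_{[i]}\|$. By Hoeffding's inequality, the probability that some auxiliary query has $\phi_i>0$ for some $i\ge t$ is at most $NSe^{-3d_0/8}\le0.1$.

Outside this exceptional event, the two runs make the same queries up to and including the first one with $\theta_t>0$. On $\mathcal S$ such a query must exist: otherwise the runs would coincide, and no query would have $\phi_S>0$. At that query $\|y-v_t\|<1/2$. Since $\|v_t\|^2\ge1-\eta$, we have $y\ne0$ and $v_t^Ty/\|y\|\ge1/2$.

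Now condition on all random data except $a_{t,1},\dots,a_{t,k}$. Each auxiliary evaluation can be simulated by one max-query about these vectors, after normalization. The number $b_0$ is the maximum of the pieces not belonging to $t$. If no piece belongs to $t$ at that $\tau$, the answer is already known and an uncharged query suffices.

Stop the simulation after

$$q=\left\lfloor\frac{kd}{1000\log(Nk+1)}\right\rfloor$$

charged queries, and list the normalized nonzero $y$-components of the queries made. Lemma 8 and (11) give

$$\mathbb P(\mathcal S\text{ and }X_t<q)\le0.1+0.1+Ne^{-d/32}\le0.3.$$

Hence $\mathbb EX_t\ge0.3q$. Summing over the gates proves (17). □

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\kappa_0=\log(nT)$, and suppose that $T\ge C$, $n\ge C\kappa_0^2$ and $G\ge n^2\epsilon$. Consider a randomized algorithm that makes at most $N$ evaluations and succeeds with probability at least $2/3$ on every problem satisfying A1–A3.*

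(a) *If it observes only $\Phi$, does not know $h$, and must find a nearly $\epsilon$-stationary point, then*
$$N\ge\frac{(n\bar r^{2/3}+\bar r^2)T+n\bar r}{C\kappa_0^4}.$$

(b) *If it also observes $f$ and $c$, then $N\ge(n+\bar r^2)T/(C\kappa_0^4)$. If in addition it knows $h$, then $N\ge nT/(C\kappa_0^4)$.*

(c) *If it observes only $\Phi$ and must find a point with $\psi_1\le\epsilon$, then $N\ge n\bar r^{1/2}T/(C\kappa_0^4)$, even if it knows $h$.*

*Proof* We may assume that $N\le n^2T$, and we count the output as one more query.

For a hard problem with accuracy $\epsilon_0/2$, Lemma 7 gives $L\Delta/\epsilon^2\le CJ^22^J$. Choose the largest $J$ for which this bound is at most $T$. Then $2^J\ge T/(C\kappa_0^2)$ and $S\le T$.

Rescale variables and values so that the smoothness constant becomes the prescribed $L$ and $\epsilon_0/2$ becomes $\epsilon$. The gap is then at most $\Delta$. The initial gradients are at most $Ck\sqrt J\,\epsilon\le n^2\epsilon$.

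We always take $d\le n/4$. The hard problem then has at most $1+d+k+2(J+1)d_0\le n$ variables. Unused variables are ignored, and components are repeated or ignored to bring their number to $r$.

Before rescaling, a nearly stationary output lies within distance $1/10$ of a point covered by Lemma 7(a). It therefore has $\varrho_S<1/2$. The same conclusion follows from Lemma 7(b) for an output of the kind required in (c). Thus (17) applies, and it remains to choose the parameters.

*Family I.* Take $d=\lfloor n/4\rfloor$. Let $k$ be the largest square satisfying (11) and

$$k\le\max\{\bar r^{2/3},\bar r2^{-J}\}.$$

There are $k\min\{m,2^J\}\le\bar r$ components, and $k$ is at least the displayed maximum divided by $C\kappa_0$. By (17),

$$N\ge n(\bar r^{2/3}T+\bar r)/(C\kappa_0^4).$$

With $k=1$ instead, there is a single piece, so observing $h(c)$ amounts to observing $c$. This gives the bound $nT/(C\kappa_0^4)$ in every model considered.

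*Family II.* If $\bar r$ is at most a constant multiple of $\kappa_0$, then $\bar r^2\le Cn$, and the preceding bound covers the term $\bar r^2T$. Otherwise take $d=\lfloor\bar r/4\rfloor$, and let $k$ be the largest square satisfying (11). Then (17) gives $N\ge\bar r^2T/(C\kappa_0^4)$. In this family $c$ is a fixed function, so observing it gives no information. This proves (a) and (b).

*Family III.* Take $d=\lfloor n/4\rfloor$, and let $k\le\bar r$ be the largest square satisfying (11). Then

$$|\Gamma|k\ge2^Jm\ge2^J\bar r^{1/2}/(C\kappa_0),$$

and (17) proves (c). □

Theorem 1, Corollary 1 and Theorem 2 establish the table in Sect. 1.

Several recent lower bounds are related to Theorem 2. Kerger (2026) and Zhang et al. (2026) proved nearly quadratic lower bounds in the dimension for convex minimization from exact values, for deterministic and randomized algorithms respectively. For smooth nonconvex functions, Xia and Yuan (2026) proved an exact-value bound of order $nT$ when $n\ge CT\log T$. Li and Pan (2026) determined the dimension-free subgradient complexity of weakly convex minimization.

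For $r\ge n$, Theorem 2(a) shows that the quadratic cost of convex minimization must be paid about $T$ times, even when $T$ is exponentially large in $\sqrt n$. Since the hard problems are weakly convex, this is also a lower bound for weakly convex minimization from function values.

## 7 Conclusions

We have determined, up to logarithmic factors and under the conditions of Theorem 2, the evaluation complexity of problem (1) under three kinds of information. A method that sees only the objective can discover the relevant subspace by itself, for any convex Lipschitz outer function. Its overhead per unit of decrease, relative to a method that uses the full structure, is $\bar r^{2/3}+\bar r^2/n$, and this cannot be improved.

Two cases are not settled. For the unit-ball measure $\psi_1$ with $L$ fixed, Theorem 2(c) proves that the structure saves a polynomial factor, but it does not match (6). If $h$ is known and only $\Phi$ is observed, Family I shows that (6) remains optimal for $r\le n^{3/4}$, but our bounds do not match for larger $r$.

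Our results concern exact values and do not count the work of computing centroids. Noisy evaluations and a practical version of Algorithm 2 are left for future work.
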